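# Stable Graph Representations with Laplacian Eigenvectors: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors are useful node features for graph neural networks, but they can change abruptly when the graph is perturbed. Zhou et al. proposed OGE-Aug, which masks the eigenvectors smoothly before encoding them, and proved it stable. Their proof clusters the spectrum, applies the Davis–Kahan and Weyl inequalities, and tunes the width of the mask to each pair of graphs. We give a short proof that needs none of these steps. It uses the orthogonal matrix of overlaps between the two eigenbases twice: (i) to **align the eigenvectors**, and (ii) with its entries squared, to **match the eigenvalues**. The resulting bound is Lipschitz, holds for every mask width, and implies the original bound with its square-root term deleted. The same matrix gives a short proof of their conditional universality result, whose hypothesis we also examine.

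## 1 Introduction

Message passing neural networks (MPNNs) cannot distinguish all non-isomorphic graphs [10], and a common remedy is to supply them with Laplacian eigenvectors. Two requirements come with this remedy. The first is **invariance**: the output must not depend on the basis chosen in each eigenspace [7]. The second is **stability**: nearby Laplacians must give nearby outputs [4, 8]. Stability is delicate because eigenvectors with close eigenvalues are very sensitive to perturbations.

Zhou et al. [11] address both requirements with *orthogonal group equivariant augmentations*. Their Vanilla OGE-Aug encodes each eigenspace separately, and they prove that it is universal provided its encoders are [11, Proposition 3.5]. Their main method, OGE-Aug, replaces this hard separation by smooth masks, and they prove that it is stable [11, Proposition 4.3].

The stability theorem carries most of the technical work. Its proof cuts the spectrum at gaps larger than the mask width $\delta$ and aligns each cluster by the Davis–Kahan theorem. It then controls the eigenvalues by Weyl's inequality, and the variation of the mask inside a cluster by a case analysis. Finally it balances an error proportional to $\delta$ against one proportional to $1/\delta$. Yet the masks were introduced precisely to avoid cutting the spectrum. This suggests a question:

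> *Can the stability of OGE-Aug be proved without looking at any spectral gap?*

We show that it can. Our results all concern the setting of [11].

- We prove the **stability theorem** from one matrix identity, the triangle inequality and the Cauchy–Schwarz inequality (Proposition 4.3). No perturbation theorem is used. The proof can be read directly after Section 2.
- The proof gives a **stronger bound under weaker assumptions**. The bound is linear in the perturbation, the mask needs neither tuning nor bounded support, and the dependence on the number of nodes is optimal (Proposition 4.4).
- The same identity reduces the **universality theorem** to a chain of equivalences (Proposition 3.3). We point out that the hypothesis of that theorem cannot be met as written (Remark 3.4). Our stability theorem does not assume it.

## 2 Preliminaries

Graphs are simple and undirected. We write $O(n)$ for the orthogonal $n\times n$ matrices, $S_n$ for the permutation matrices, $\mathbf 1_n$ for the all-ones column, and $\mathrm{concat}$ for placing matrices side by side. The Frobenius norm $\|\cdot\|_F$ is unchanged by orthogonal factors. On $n\times n$ matrices it is at most $\sqrt n$ times the spectral norm $\|\cdot\|_2$.

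Let $G$ have $n$ nodes, adjacency matrix $A$ and Laplacian $L=\mathrm{diag}(A\mathbf 1_n)-A$. Choose any eigendecomposition
$$L=V\Lambda V^T,\qquad V\in O(n),\qquad \Lambda=\mathrm{diag}(\lambda_1\leqslant\cdots\leqslant\lambda_n).$$
The distinct eigenvalues are $\theta_1<\cdots<\theta_K$, with multiplicities $\mu_1,\ldots,\mu_K$. The columns of $V$ belonging to $\theta_a$ form the block $V_a\in\mathbb R^{n\times\mu_a}$. Primed symbols refer to a second graph $G'$.

When both graphs have $n$ nodes and $P\in S_n$ is given, we put
$$E=L-PL'P^T,\qquad W=PV',\qquad Q=W^TV,\qquad M=W^TEV.$$
We call $Q$ the **overlap matrix**. It is orthogonal, and it is the unique solution of $V=WQ$. In particular $\|Q\|_F=\sqrt n$. Also $\|M\|_F=\|E\|_F$.

**Lemma 2.1 (Overlap identity).** *For all $j,k$,*
$$M_{jk}=(\lambda_k-\lambda'_j)\,Q_{jk}.\tag{1}$$

*Proof.* Since $LV=V\Lambda$ and $W^TPL'P^T=\Lambda'W^T$, we have $M=Q\Lambda-\Lambda'Q$. ∎

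## 3 Universality from the overlap identity

We begin with exact equality of graphs, which is the case $E=0$ of (1).

**Definition 3.1 ($O(p)$-invariant universal representation [11]).** Let $f_p$ map $\mathbb R^{n\times p}$ to $\mathbb R^n$ for every $n$. It is an *$O(p)$-invariant universal representation* if, for all $U,U'\in\mathbb R^{n\times p}$ and $P\in S_n$,
$$f_p(U)=Pf_p(U')\iff U=PU'R\ \text{ for some }R\in O(p).\tag{2}$$

**Definition 3.2 (Vanilla OGE-Aug [11]).** Take such an $f_p$ for each $p$, and an injective real-valued function $g$ on finite subsets of $\mathbb R^3$. *Vanilla OGE-Aug* is the vector $Z_0(G)\in\mathbb R^n$ with entries
$$Z_0(G)_u=g\Big(\big\{\big(\mu_a,\ \theta_a,\ f_{\mu_a}(V_a)_u\big):1\leqslant a\leqslant K\big\}\Big).$$

Let $\mathrm{GNN}$ be a maximally expressive MPNN. As in [11], only two of its properties matter: its output is invariant under relabeling the nodes, and its output determines the multiset of input node features.

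**Proposition 3.3 ([11, Proposition 3.5]).** *For a graph $G$ with node feature matrix $X$, let*
$$r(G,X)=\mathrm{GNN}\big(A,\mathrm{concat}[X,Z_0(G)]\big).$$
*Then $r(G,X)=r(G',X')$ if and only if $A=PA'P^T$ and $X=PX'$ for some permutation matrix $P$.*

*Proof.* We claim that for each $P\in S_n$, the conditions $A=PA'P^T$ and $Z_0(G)=PZ_0(G')$ are equivalent. Either one forces $\Lambda=\Lambda'$, the first by similarity of the Laplacians and the second by injectivity of $g$. Given $\Lambda=\Lambda'$,
$$
\begin{aligned}
A=PA'P^T&\iff E=0\\
&\iff Q_{jk}=0\text{ whenever }\lambda_j\ne\lambda_k&&\text{by (1)}\\
&\iff V_a\in PV'_a\,O(\mu_a)\text{ for all }a&&\text{as }V=PV'Q\\
&\iff f_{\mu_a}(V_a)=Pf_{\mu_a}(V'_a)\text{ for all }a&&\text{by (2)}\\
&\iff Z_0(G)=PZ_0(G')&&\text{as }g\text{ is injective.}
\end{aligned}
$$
Equal values of $r$ give a single $P$ with $X=PX'$ and $Z_0(G)=PZ_0(G')$, and hence $A=PA'P^T$. The converse follows from the claim and the invariance of $\mathrm{GNN}$. ∎

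**Remark 3.4.** No function satisfies (2) on all of $\mathbb R^{n\times p}$ when $n\geqslant4$. The obstruction is the symmetry that Hordan et al. [3] used to show that Vanilla OGE-Aug is incomplete. Let $U$ have first column $v=\frac12(1,-1,1,-1,0,\ldots,0)^T$ and all other columns zero. A cyclic shift of the first four rows sends $U$ to $-U$, so by (2) the first four entries of $f_p(U)$ agree. The swap $T$ of the first two rows therefore fixes $f_p(U)$. Now (2) gives $U=TUR$, so $vv^T=(Tv)(Tv)^T$, although $Tv\neq\pm v$.

Read literally, the universality theorem is thus vacuous. The proof above does not exploit this, and uses (2) only for the eigenvector blocks of the two graphs being compared.

## 4 Stability from the overlap identity

We now allow $E\neq0$. In [11] the encoder of OGE-Aug is required to satisfy (2). We keep only permutation equivariance, which is a consequence of (2), together with the Lipschitz assumption made there.

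**Definition 4.1 (OGE-Aug [11]).** Let $f:\mathbb R^{n\times n}\to\mathbb R^n$ satisfy $f(PU)=Pf(U)$ for all $P\in S_n$. Let $\phi:\mathbb R^2\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R$ act on matrices row by row, and let $\rho:\mathbb R_{\geqslant0}\to\mathbb R$ be a *smoothing function*. For $s\in\mathbb R$, put
$$D(s)=\mathrm{diag}\big(\rho(|\lambda_k-s|)\big)_{k=1}^n,\qquad F(s)=\phi\big(\mathrm{concat}[s\mathbf 1_n,\ f(VD(s))]\big).$$
*OGE-Aug* is the vector
$$Z(G)=\psi\Big(\sum_{a=1}^K\mu_aF(\theta_a)\Big)=\psi\Big(\sum_{k=1}^nF(\lambda_k)\Big).$$

Here $VD(\theta_a)$ is the masked eigenvector matrix called $V_a^{\text{smooth}}$ in [11].

**Definition 4.2 (Stability [4, 11]).** An augmentation $Z$ on $n$-node graphs is *stable* if there are finitely many constants $C_i,c_i>0$ such that, for all $G,G'$,
$$\|Z(G)-P_*Z(G')\|_F\leqslant\max_i\,C_i\,\|L-P_*L'P_*^T\|_F^{c_i},$$
where $P_*\in S_n$ minimizes $\|L-PL'P^T\|_F$.

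We make two of the three assumptions of [11].

1. The maps $\psi$ and $\phi$ are Lipschitz in the Frobenius norm, with constants $J_\psi$ and $J_\phi$, and $\rho$ is Lipschitz with constant $J_\rho$.
2. For all $U,U'\in\mathbb R^{n\times n}$, we have $\|f(U)-f(U')\|_F\leqslant J_f\min_{R\in O(n)}\|U-U'R\|_F$.

The third assumption is that $\rho$ vanishes beyond some $\delta>0$. We need neither this nor the normalizations $\rho(0)=1$ and $0\leqslant\rho\leqslant1$.

The theorem of [11] states that OGE-Aug is stable, and that for each pair $G,G'$ there is a suitable $\delta$ such that, with $P=P_*$,
$$\|Z(G)-PZ(G')\|_F\leqslant nJ_\psi J_\phi\Big[(\sqrt n+2nJ_\rho J_f)\|E\|_2+4\sqrt[4]2\,J_f\sqrt{J_\rho}\,|\mathcal J|_{\max}\|E\|_F^{1/2}\Big].\tag{3}$$
Here $|\mathcal J|_{\max}$ is the size of the largest cluster obtained by cutting $\lambda'_1,\ldots,\lambda'_n$ at the gaps larger than $\delta$.

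**Proposition 4.3 (Stability of OGE-Aug).** *Under assumptions 1 and 2, for all $n$-node graphs $G,G'$, all choices of their eigenbases, and all $P\in S_n$,*
$$\|Z(G)-PZ(G')\|_F\leqslant nJ_\psi J_\phi\,(1+2J_\rho J_f)\,\|L-PL'P^T\|_F.\tag{4}$$
*In particular, OGE-Aug is stable, and (3) holds for every $\delta$, even with its last term deleted.*

*Proof.* Let $D'(t)=\mathrm{diag}\big(\rho(|\lambda'_j-t|)\big)_{j=1}^n$ and $H(t)=\phi\big(\mathrm{concat}[t\mathbf 1_n,\ f(WD'(t))]\big)$. Since $f$, $\phi$ and $\psi$ commute with row permutations, $PZ(G')=\psi\big(\sum_jH(\lambda'_j)\big)$.

*Step 1: align the eigenvectors by $Q$.* Fix $s,t\in\mathbb R$. The function $x\mapsto\rho(|x|)$ is $J_\rho$-Lipschitz, so (1) gives
$$
\begin{aligned}
\big|(QD(s)-D'(t)Q)_{jk}\big|&=|Q_{jk}|\,\big|\rho(|\lambda_k-s|)-\rho(|\lambda'_j-t|)\big|\\
&\leqslant J_\rho\,\big|M_{jk}-(s-t)Q_{jk}\big|.
\end{aligned}
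$$
Because $VD(s)-WD'(t)Q=W\big(QD(s)-D'(t)Q\big)$, it follows that
$$\|VD(s)-WD'(t)Q\|_F\leqslant J_\rho\|M-(s-t)Q\|_F\leqslant J_\rho\big(\|E\|_F+\sqrt n\,|s-t|\big).$$
Apply assumption 2 with $R=Q$, and add $\sqrt n\,|s-t|$ for the first column of the input to $\phi$. This yields
$$\|F(s)-H(t)\|_F\leqslant J_\phi\Big[J_\rho J_f\|E\|_F+(1+J_\rho J_f)\sqrt n\,|s-t|\Big].\tag{5}$$

*Step 2: match the eigenvalues by $Q_{jk}^2$.* The numbers $Q_{jk}^2$ sum to $1$ along every row and every column, so
$$\sum_kF(\lambda_k)-\sum_jH(\lambda'_j)=\sum_{j,k}Q_{jk}^2\big(F(\lambda_k)-H(\lambda'_j)\big).\tag{6}$$
These weights have total $n$. By (1) and the Cauchy–Schwarz inequality,
$$\sum_{j,k}Q_{jk}^2\,|\lambda_k-\lambda'_j|=\sum_{j,k}|Q_{jk}|\,|M_{jk}|\leqslant\sqrt n\,\|E\|_F.$$
Bounding each term of (6) by (5), we obtain
$$\|Z(G)-PZ(G')\|_F\leqslant J_\psi J_\phi\Big[nJ_\rho J_f\|E\|_F+n(1+J_\rho J_f)\|E\|_F\Big],$$
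which is (4).

Finally, $\|E\|_F\leqslant\sqrt n\,\|E\|_2$, so the right side of (4) is at most $nJ_\psi J_\phi(\sqrt n+2\sqrt n\,J_\rho J_f)\|E\|_2$. This is at most the first term of (3). ∎

A smoothing function fixed before training therefore works for all pairs of graphs at once. Taking $G'=G$ and $P=I$ shows that $Z(G)$ does not depend on the eigenbasis. The proof uses only the symmetry of $L$ and $L'$, so it also covers weighted and normalized Laplacians. Like the original proposition, it concerns Definition 4.1 and not the modified architecture implemented in [11, Algorithm 1].

The next result shows that the assumptions can be met and that the constant in (4) has the right order.

**Proposition 4.4 (Sharpness).** *For every even $n$ and every $c>0$, there are functions $\psi,\phi,f,\rho$ satisfying the assumptions with $J_f=c$, and two $n$-node graphs, for which the left side of (4) exceeds one seventh of the right side for every $P$.*

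The example is in Appendix A.

## 5 Related works

**Stability of eigenvector encodings.** Wang et al. [8] prove a stability bound that depends on the gap after the last eigenvalue used. Huang et al. [4] introduce soft partitions of the spectrum and obtain a Hölder bound with exponent $1/2$. Zhou et al. [11] build on their perturbation lemmas to prove (3), and theirs is the only earlier proof of stability for OGE-Aug that we know. Their appendix carries out the final estimate with $n$ in place of $|\mathcal J|_{\max}$. Proposition 4.3 implies both versions.

**Lipschitz functions of matrices.** Identity (1) and the entrywise estimate in Step 1 are classical. They form the standard proof that
$$\|h(B)Y-Yh(C)\|_F\leqslant\mathrm{Lip}(h)\,\|BY-YC\|_F$$
for symmetric $B,C$, any $Y$ and any Lipschitz $h$. This inequality belongs to the theory of double operator integrals of Birman and Solomyak [1]. Kittaneh [5] proved it for normal operators, and Wihler [9] treats Hölder functions of matrices. Koke [6] used it to prove stability of graph convolutional networks with fixed filters. Step 1 reproves it for $\Lambda'-tI$ and $\Lambda-sI$, where the shifts appear because the masks of OGE-Aug move with the spectrum.

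**Matching two spectra.** The doubly stochastic matrix $(Q_{jk}^2)$ is the starting point of Hoffman and Wielandt [2], who then pass to a permutation by Birkhoff's theorem. Step 2 does not need that passage, since OGE-Aug sums over the eigenvalues and a fractional matching suffices. Our contribution is the observation that these two classical uses of $Q$ together give the whole stability theorem.

**Limits of eigenspace encoders.** Hordan et al. [3] show that several spectral networks, including Vanilla OGE-Aug, are incomplete even on graphs with a simple spectrum. Remark 3.4 uses their symmetry argument to locate the conflict with [11] in hypothesis (2).

## 6 Conclusion

The encoder of OGE-Aug is invariant under the whole group $O(n)$, so two eigenbases can be aligned exactly by their overlap matrix. The squared entries of the same matrix match the two spectra. These two facts replace the clustering, the perturbation theorems and the tuning of $\delta$ in the original proof, and they give a Lipschitz bound of optimal order.

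## A Proof of Proposition 4.4

Take $\psi(x)=x$, $\phi(x,y)=x-y$ and $\rho(x)=\max\{1-x/2,\,0\}$. Let $f(U)_u$ be $c$ times the Euclidean norm of row $u$ of $U$. Row norms are $1$-Lipschitz and are unchanged by right multiplication by an orthogonal matrix. The assumptions therefore hold with $J_\psi=1$, $J_\phi=\sqrt2$, $J_\rho=1/2$ and $J_f=c$.

Let $G$ be a perfect matching and let $G'$ have no edges. Then $\|E\|_F=\sqrt{2n}$ for every $P$, so the right side of (4) equals $2n^{3/2}(1+c)$.

The eigenvalues of $L$ are $0$ and $2$, each with multiplicity $n/2$. For $s\in\{0,2\}$, the matrix $VD(s)^2V^T$ is the projection onto the corresponding eigenspace, and all its diagonal entries are $1/2$. Hence every row of $VD(s)$ has norm $1/\sqrt2$, and
$$Z(G)=n\big(1-c/\sqrt2\big)\mathbf 1_n.$$
For $G'$ all eigenvalues vanish and $D'(0)=I$, so $Z(G')=-cn\mathbf 1_n$. The left side of (4) is thus $n^{3/2}\big(1+c(1-1/\sqrt2)\big)$. The ratio of the two sides is at least $(1-1/\sqrt2)/2>1/7$. ∎
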